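# Sharp limits to the diffusive filtering of extracellular potentials in a uniform electrolyte of arbitrary shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Ionic diffusion has been proposed to act as a $1/f$ filter on extracellular potentials, and thus to require a modified current-source density analysis. We determine how large this effect can be in an extracellular space of arbitrary shape, for the linearized Nernst–Planck–Poisson equations with a uniform electrolyte and uncharged walls. The potential of a point source carried by one ion differs from the ohmic potential by a relative amount at most $A+O(\omega\tau)$, where $\tau$ is the Maxwell–Wagner time and $A$ is explicit and independent of the geometry. In the electroneutral limit we find all attainable filters, up to approximation. If $A<1$ and a rational independence condition holds, $A$ is also the smallest worst-case error with which the current can be estimated from one recording and the ohmic resistance, and the ohmic estimate attains it. In Na–K–Cl saline $A<0.27$, so the power gain varies by at most a factor 3.0 over all frequencies. No bound in terms of diffusion coefficients alone exists: a suitable trace ion and geometry reproduce the shape of any power spectrum on a finite band. Finally, in the nonlinear electroneutral model with planar symmetry, weak neutral sources give a uniformly bounded potential if and only if the inverse diffusion coefficients are an affine function of the valences.

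## I. INTRODUCTION

Current-source density (CSD) analysis infers membrane currents from extracellular potentials [1]. In its standard form it inverts the ohmic relation

$$-\sigma\nabla^2V=I_m, \tag{1}$$

where $\sigma$ is the conductivity and $I_m$ the density of current sources. Equation (1) ignores that the current is carried by ions, which also diffuse.

Bédard and Destexhe [2], following their earlier model [3], proposed a generalized CSD theory that includes diffusion. For a spherical source they obtained a Yukawa attenuation and a Warburg impedance, which acts as a $1/f$ filter on the power spectrum. They suggested choosing the CSD formula according to the recorded spectrum, and noted that other geometries may give other laws. Measurements have been read as supporting such a filter [4,5], and others as excluding it [6,7]. Simulations and scale estimates indicate that diffusion matters mainly at low frequencies, where it creates spurious sources [8–10]. Diffusion has also been proposed as an origin of monopoles [11].

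These calculations concern particular geometries or homogenized media. Real extracellular space is a maze of clefts and dead ends, where diffusion can be very different. To our knowledge, it is not known how far Eq. (1) can fail when the geometry is arbitrary, nor whether a better formula exists.

In the present paper we answer both questions for the linearized equations, with a uniform electrolyte and uncharged walls. We prove a pointwise bound valid in every geometry, and we construct geometries that approach every filter compatible with the theory. We then give two constructions showing that the bound cannot be made independent of the concentrations, and that it fails in general for the nonlinear equations.

The decomposition of an electrolyte into modes is classical [12]. So is the path dependence of junction potentials for three or more ions [13], whose nonlocal consequences were studied by Warren and coworkers [14]. We also borrow the drift in a widening channel [15] and the method of squeezed domains [16]. What we add is the uniform bound, its converse, and the two constructions.

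## II. GENERAL THEORY

In this section we separate the contribution of the electrolyte to the potential from that of the geometry.

### A. Definitions and scales

The extracellular space is a bounded Lipschitz domain $\Omega\subset\mathbb R^3$. A nonempty open part of its boundary touches a grounded bath of fixed composition, and the rest consists of membranes. As usual in CSD analysis, every current that crosses a membrane is counted as a source. The membranes are therefore insulating walls, and we take them to be uncharged at rest.

Let $\Lambda=-\nabla^2$, with Dirichlet conditions on the bath and Neumann conditions on the walls. Its heat kernel $p_\theta(x,y)$ is positive [17]. For $x\ne y$ and $\operatorname{Re}q\ge0$, the kernel of $(\Lambda+q)^{-1}$ is

$$G_q(x,y)=\int_0^\infty e^{-q\theta}p_\theta(x,y)\,d\theta. \tag{2}$$

The electrolyte has permittivity $\varepsilon$ and contains $N$ species, with valences $z_n$, diffusion coefficients $D_n$ and uniform resting concentrations $c_n^0$. In the linear theory, species with equal $D_n$ can be merged, so we take the $D_n$ distinct. We put

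$$\sigma_n=\frac{F^2z_n^2D_nc_n^0}{RT},\qquad \sigma=\sum_n\sigma_n,\qquad t_n=\frac{\sigma_n}{\sigma},\qquad \frac1{\bar D}=\sum_n\frac{t_n}{D_n}.$$

The $t_n$ are the transference numbers. The Maxwell–Wagner time is $\tau=\varepsilon/\sigma$, and the Debye length is $\kappa^{-1}=(\bar D\tau)^{1/2}$. In saline $\tau$ is below one nanosecond, so $\omega\tau<10^{-4}$ up to 10 kHz.

A source at $y$ injects a current $Ie^{i\omega t}$ carried by species $j$. A capacitive current is described by an immobile species $n=0$, with $D_0=\sigma_0=0$. The changes $\rho_n$ of the charge densities obey the linearized Nernst–Planck–Poisson equations

$$(i\omega+D_n\Lambda)\rho_n+\sigma_n\Lambda V_\omega=\delta_{nj}I\,\delta_y\quad(0\le n\le N),\qquad \varepsilon\Lambda V_\omega=\sum_{n=0}^N\rho_n. \tag{3}$$

These equations allow charge to accumulate. They use Poisson's equation in place of the Boltzmann closure of Ref. [2].

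### B. The diffusion modes of the electrolyte

Eliminating the $\rho_n$ in the spectral representation of $\Lambda$ gives

$$V_\omega=\frac I\sigma\,\Lambda^{-1}m_j(i\omega/\Lambda)\,\delta_y,\qquad 
m_j(\zeta)=\frac1{\zeta+D_j}\Big[\frac{i\omega\tau}{\zeta}+\sum_{n=1}^N\frac{t_n}{\zeta+D_n}\Big]^{-1}. \tag{4}$$

The equation $\sum_{n=1}^N t_n/(D_n-\lambda)=0$ has one simple root between any two consecutive $D_n$. These roots $\lambda_1,\dots,\lambda_{N-1}$ are the diffusion coefficients of the neutral salt modes. Since $\sum t_n=1$,

$$\Phi(\zeta):=\Big[\sum_{n=1}^N\frac{t_n}{\zeta+D_n}\Big]^{-1}=\frac{\prod_{n=1}^N(\zeta+D_n)}{\prod_k(\zeta+\lambda_k)}=\zeta+\text{const}-\sum_k\frac{r_k}{\zeta+\lambda_k}, \tag{5}$$

where $r_k^{-1}=\sum_nt_n(D_n-\lambda_k)^{-2}>0$. For $0\le j\le N$ we define

$$a_{jk}=\frac{r_k}{\lambda_k(\lambda_k-D_j)},\qquad A_j=\sum_{k=1}^{N-1}|a_{jk}|. \tag{6}$$

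Thus $a_{jk}\lambda_k$ is the residue of $\Phi(\zeta)/(\zeta+D_j)$ at $-\lambda_k$. If all ions have the same diffusion coefficient, there is no salt mode and $A_j=0$.

### C. A bound valid in all geometries

We compare $V_\omega(x)$ with $ZI$, where

$$Z=\frac{G_0(x,y)-G_{\kappa^2}(x,y)}{\sigma}>0.$$

This is the ohmic transfer resistance, with its singularity smoothed over one Debye length. Its free-space value at distance $r$ is $(1-e^{-\kappa r})/4\pi\sigma r$. We also write $Q_\omega=\int_\Omega\sum_n\rho_n$ for the net charge, which is the true electric monopole.

**Theorem 1.** *There are $\eta_0,C>0$, depending only on the $t_n$ and $D_n$, such that for every $\Omega$, all $x\ne y$ in $\Omega$, every $j\ge1$ and $0<\omega\tau\le\eta_0$,*

$$|V_\omega(x)-ZI|\le(A_j+C\omega\tau)\,Z|I|,\qquad |Q_\omega|\le(1+A_j+C\omega\tau)\,\tau|I|. \tag{7}$$

*For $j=0$, the first inequality holds after subtracting from $V_\omega$ the Debye-screened potential $IG_{q_0}/i\omega\varepsilon$ of the deposited charge, where $q_0=\kappa^2[1+O(\omega\tau)]$.*

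The proof is in Appendix 1. The source and the electrode may be arbitrarily close to each other or to a wall.

### D. The electroneutral limit and the attainable filters

Now fix $\Omega,x,y,\omega$ and let $\varepsilon\to0$, with the same subtraction for $j=0$. Appendix 1 shows that $Z\to G_0/\sigma$ and $V_\omega(x)\to ZI\,H_j(\omega)$, where

$$H_j(\omega)=\int_0^\infty h_j(\omega\theta)\,\nu(d\theta),\qquad h_j(u)=1+\sum_ka_{jk}e^{-iu/\lambda_k}, \tag{8}$$

and $\nu(d\theta)=p_\theta(x,y)\,d\theta/G_0(x,y)$ is a probability measure. We call $H_j$ the diffusive filter. The electrolyte enters only through $h_j$, and the geometry only through $\nu$. In the time domain,

$$V(x,t)=Z\Big[I(t)+\sum_ka_{jk}\int I(t-\theta/\lambda_k)\,\nu(d\theta)\Big]. \tag{9}$$

Each salt mode thus adds a delayed copy of the source, with fixed total weight.

In free space the same calculation gives $H_j=1+\sum_ka_{jk}e^{-r\sqrt{i\omega/\lambda_k}}$. Yukawa terms are present, as in Ref. [2], but they correct the Coulomb potential and do not replace it. In other geometries they need not decay at all, because nothing restricts $\nu$.

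**Theorem 2.** *Let $d>0$ and let $\nu$ be any probability measure on $[0,\infty)$. There is a sequence of geometries with $|x-y|=d$ whose measures converge weakly to $\nu$. Their filters converge to (8), locally uniformly in $\omega$, for every electrolyte and every $j$. For two given measures, the two sequences can be chosen with equal values of $G_0(x,y)$ term by term.*

The proof is in Appendix 2. Every filter therefore has the form (8), and every function of that form is a limit of filters.

## III. APPLICATION OF THE THEORY TO CSD ANALYSIS

In this section we work in the electroneutral limit. We consider first a fixed electrolyte, then a variable composition, and finally the nonlinear equations.

### A. The best possible estimate of a current source

Suppose that the numbers $1/\lambda_k$ are linearly independent over the rationals. This is automatic for two species. For three, it means that $\lambda_1/\lambda_2$ is irrational.

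**Corollary.** *Under this assumption, for any $\omega>0$ and any distance $d$, the attainable values of $H_j(\omega)$ are dense in the disk $|H-1|\le A_j$. If $A_j<1$, every rule that estimates $I$ from $V_\omega(x)$, $\omega$, $d$, $Z$, $j$ and the electrolyte has a worst-case relative error of at least $A_j$. The ohmic estimate $V_\omega(x)/Z$ has relative error at most $A_j$.*

*Proof.* By Kronecker's theorem, the closure of the curve $h_j$ contains the circle $|H-1|=A_j$. Mixtures of points of this circle fill the disk, so Theorem 2 gives the first claim.

Take two geometries with the same $d$ and $Z$, whose filters $H,H'$ are close to $1+A_j$ and $1-A_j$. The currents $V/ZH$ and $V/ZH'$ produce the same recording $V$. If the estimate is $gV/Z$, its relative errors are $|gH-1|$ and $|gH'-1|$. Since

$$|H'|\,|gH-1|+|H|\,|gH'-1|\ge|H-H'|,$$

one of them is at least $|H-H'|/(|H|+|H'|)$, which is arbitrarily close to $A_j$. The last claim is the inequality $|H_j-1|\le A_j$. ∎

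So the constant in Theorem 1 is sharp under this assumption. When $A_j<1$, no frequency-dependent correction of the ohmic estimate lowers its worst-case error.

### B. Trace ions and resonance

The salt coefficients lie between the smallest and the largest $D_n$. One might therefore expect $A_j$ to be controlled by the spread of the $D_n$. This is false, and the exact obstruction is a small transference number.

**Theorem 3.** *(a) For every electrolyte and every $j\ge1$,*

$$A_j\le\sqrt{A_0\,\frac{1-t_j}{t_j}},\qquad\text{where}\quad A_0=\bar D^2\sum_{n=1}^N\frac{t_n}{D_n^2}-1. \tag{10}$$

*(b) Take two species with $D_1<D_2$ and salt coefficient $\lambda$. Add a third species with $D_3=\lambda$, changing $t_1$ and $t_2$ by $O(t_3)$. Then $A_3\sim\sqrt{A_0/t_3}$ as $t_3\to0$.*

*(c) In the setting of (b), let $S$ be a positive continuous function on $[\omega_1,\omega_2]\subset(0,\infty)$, and let $d,\delta>0$. For all small enough $t_3$, there are a geometry with $|x-y|=d$ and a constant $K>0$ such that*

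$$\Big|\frac{|H_3(\omega)|^2}{K\,S(\omega)}-1\Big|\le\delta\qquad(\omega_1\le\omega\le\omega_2).$$

For (a), Eq. (5) gives $\Phi'(\zeta)=1+\sum_kr_k(\zeta+\lambda_k)^{-2}$. The definition of $\Phi$ gives $\Phi'(0)=\bar D^2\sum t_n/D_n^2$ and $\Phi'(-D_j)=1/t_j$. Hence

$$A_0=\sum_k\frac{r_k}{\lambda_k^2}=\Phi'(0)-1,\qquad \sum_k\frac{r_k}{(\lambda_k-D_j)^2}=\frac{1-t_j}{t_j},$$

and (10) is the Cauchy–Schwarz inequality. Parts (b) and (c) are proved in Appendix 3.

Thus diffusion can produce a $1/f$ filter over any finite band, but it can equally produce a $1/f^2$ filter or a spectral peak. If the electrolyte and the geometry are both unrestricted, diffusion has no characteristic spectral signature.

### C. Beyond the linear approximation

The linearization in Ref. [2] is justified there by the smallness of the potential. We now ask whether weak sources do keep the potential small.

We use the planar geometry of laminar recordings. The tissue occupies $x>0$, the bath is at $x=0$, and the sources $f_n(x,t)$ lie in $0\le x\le1$. With $V$ in units of $RT/F$, the electroneutral Nernst–Planck equations are

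$$\partial_tc_n=D_n\,\partial_x(\partial_xc_n+z_nc_n\partial_xV)+f_n,\qquad\sum_nz_nc_n=0. \tag{11}$$

Here the $z_n$ are nonzero and the $D_n$ need not be distinct. We take neutral sources, $\sum z_nf_n=0$, and no current at depth. The current then vanishes everywhere, the ohmic potential is zero, and

$$\partial_xV=-\frac{\partial_xb(c)}{s(c)},\qquad b(c)=\sum_nz_nD_nc_n,\qquad s(c)=\sum_nz_n^2D_nc_n. \tag{12}$$

By a solution we mean a bounded classical solution with positive concentrations, such that $c=c^0$ and $V=0$ at $x=0$ and at all sufficiently early times.

In the linearized model, Eq. (9) applies with $G_0(x,y)=\min(x,y)\le1$. It gives $|V|\le C\sup|f|$ at all depths and times. For the nonlinear model there is a dichotomy, in which the constants depend only on the electrolyte.

**Theorem 4.** *(a) If $1/D_n$ is an affine function of $z_n$, there are $\delta_0,C>0$ such that every solution with $|f|\le\delta_0$ satisfies $|V|\le C$.*

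*(b) Otherwise, there are $\delta_0,C,C'>0$ with the following property. For every $0<\delta\le\delta_0$ and $L\ge2$, there are a neutral source and a solution for $t\le0$ such that*

$$|f|+|c-c^0|\le C\delta\quad\text{everywhere},\qquad V(L,0)\ge C'\delta^2\ln L-C\delta. \tag{13}$$

The proof is in Appendix 4. Every binary salt falls under (a). A mixture of Na⁺, K⁺ and Cl⁻ falls under (b), because $D_{\rm Na}\ne D_{\rm K}$. The source in (b) is a chirp. It leaves behind a composition profile that winds repeatedly around a small loop, and each turn adds the same junction potential.

### D. Synthesis and applications to experimental data

Table I evaluates Eq. (6) for 150 mM Na⁺, 3 mM K⁺ and 153 mM Cl⁻, with diffusion coefficients 1.33, 1.96 and 2.03 μm²/ms. The salt coefficients are 1.600 and 1.961 μm²/ms.

| Carrier | $t_j$ | $a_{j1}$ | $a_{j2}$ | $A_j$ | $\big(\frac{1+A_j}{1-A_j}\big)^2$ |
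|---|---|---|---|---|---|
| Na⁺ | 0.387 | 0.268 | 0.0001 | 0.268 | 3.00 |
| K⁺ | 0.011 | −0.201 | 0.061 | 0.262 | 2.92 |
| Cl⁻ | 0.602 | −0.168 | −0.001 | 0.169 | 1.98 |
| Capacitive | – | 0.045 | 0.00004 | 0.045 | 1.20 |

*Table I. Effect of diffusion in saline. The last column bounds the ratio of the power gains $|H_j|^2$ at any two frequencies, in any geometry.*

A $1/f$ filter between 3 and 300 Hz, the range discussed in Refs. [2,4], requires a ratio of 100. No geometry gives more than 3.0 for these carriers. Slower ions behave differently. Since $\sum_ka_{jk}=\bar D/D_j-1$ for $j\ge1$, a trace of Ca²⁺ ($D_j=0.79$ μm²/ms) has $A_j>1$. Its gain is still bounded above, but the bound from below is lost.

For experimental data, the theory suggests two steps.

1. Compute the $A_j$ from the composition of the extracellular fluid, using Eq. (6).
2. Use the ohmic model with an error bar. By superposition, currents $I_l$ with carriers $j_l$ and transfer resistances $Z_l$ satisfy
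$$\Big|V_\omega-\sum_lZ_lI_l\Big|\le\sum_lA_{j_l}Z_l|I_l|. \tag{14}$$

A larger discrepancy cannot be explained by linear diffusion in a uniform electrolyte with uncharged walls.

## IV. DISCUSSION

In this paper we have determined how far the diffusive CSD theory of Ref. [2] can be carried when spherical symmetry is abandoned, within the model (3). The geometry can reshape and delay the diffusive signal arbitrarily, but it cannot increase its total weight. In the saline of Table I, this excludes a broad $1/f$ filter for a single source. It also supports the conclusion of Ref. [2] that the classic CSD algorithm remains usable with diffusion, and gives its error. Diffusion does not create large true monopoles either, since the net charge produced by an ionic current remains of order $\tau|I|$.

The bound has a definite scope. When ohmic contributions cancel, as near the null surface of a dipole, Eq. (14) limits the absolute error but not the relative one. The bound concerns the electric potential for given membrane currents. It does not exclude a Warburg element in the Nernst potential at a membrane, nor filtering by the return currents of passive cells. Charged walls and resting concentration gradients are not covered.

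Our constructions are extremal and are not models of tissue. Theorem 2 uses very narrow channels, after the electroneutral limit has been taken. Theorem 3(c) needs a finely tuned trace ion. The growth in Theorem 4(b) is only logarithmic, and we do not claim that this rate is optimal. They show that stronger bounds must use further information on the geometry, the composition or the sources.

## APPENDIX

### 1. The bound at finite Debye length

In this appendix we prove Theorem 1 and Eq. (8). Put $\eta=\omega\tau$. Constants depend only on the $t_n$ and $D_n$. By Eqs. (4) and (5),

$$m_j(\zeta)=\frac{\zeta\prod_{n=1}^N(\zeta+D_n)}{(\zeta+D_j)\,P_\eta(\zeta)},\qquad P_\eta(\zeta)=\zeta\prod_k(\zeta+\lambda_k)+i\eta\prod_{n=1}^N(\zeta+D_n).$$

After cancelling $\zeta+D_j$, the numerator is monic of degree $N$. The roots of $P_0$ are simple. For small $\eta$, the roots $-\lambda_k(\eta)$ of $P_\eta$ are therefore simple, with

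$$\lambda_0(\eta)=i\eta\bar D\,[1+O(\eta)],\qquad\lambda_k(\eta)=\lambda_k+O(\eta)\quad(k\ge1).$$

Partial fractions give

$$m_j(\zeta)=\frac1{1+i\eta}+\sum_{k=0}^{N-1}a_{jk}(\eta)\frac{\lambda_k(\eta)}{\zeta+\lambda_k(\eta)},$$

where $a_{jk}(\eta)=a_{jk}+O(\eta)$ for $k\ge1$. The coefficient $a_{j0}(\eta)$ is fixed by the value $m_j(0)$, which is $0$ for $j\ge1$ and $1/i\eta$ for $j=0$.

Put $q_k=i\omega/\lambda_k(\eta)$. Then $q_0=\kappa^2[1+O(\eta)]$, and $|q_k|\le C\eta\kappa^2$ for $k\ge1$. In terms of $q_k$, the root equation reads

$$\sum_{n=1}^N\frac{t_n/D_n}{q_k-i\omega/D_n}=\tau.$$

Its real part shows that $\operatorname{Re}q_k>0$. Since $\Lambda^{-1}\lambda/(i\omega/\Lambda+\lambda)=(\Lambda+i\omega/\lambda)^{-1}$, Eq. (4) becomes

$$\frac{\sigma V_\omega}{I}=m_j(0)\,G_{q_0}+\frac{G_0-G_{q_0}}{1+i\eta}+\sum_{k\ge1}a_{jk}(\eta)\,(G_{q_k}-G_{q_0}). \tag{A1}$$

The first term is the one subtracted when $j=0$.

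Let $w(\theta)=1-e^{-\kappa^2\theta}$. If $q=\kappa^2[1+O(\eta)]$ and $\eta$ is small, then

$$|e^{-q\theta}-e^{-\kappa^2\theta}|\le C\eta\,\kappa^2\theta\,e^{-\kappa^2\theta/2}\le C\eta\,w(\theta),$$

because $u\le2\sinh(u/2)$ for $u\ge0$. We apply this to $q_0$ and to $q_0-q_k$, and use $|e^{-q_k\theta}|\le1$. This gives

$$|1-e^{-q_0\theta}-w|\le C\eta\,w,\qquad |e^{-q_k\theta}-e^{-q_0\theta}|\le(1+C\eta)\,w.$$

Integrate these inequalities against $p_\theta(x,y)\ge0$. Since $\int wp_\theta\,d\theta=\sigma Z$, Eq. (A1) yields the first inequality in (7).

For the charge, note that $\int_\Omega p_\theta(x,y)\,dx$ decreases from 1 to 0 as $\theta$ grows. It is thus the tail of a probability measure $\mu$, and

$$1-q\int_\Omega G_q(x,y)\,dx=\int e^{-q\theta}\mu(d\theta).$$

Because $Q_\omega=\varepsilon\int_\Omega\Lambda V_\omega$, the ratio $Q_\omega/\tau I$ is given by (A1) with $\mu$ in place of $p_\theta\,d\theta$. The same estimates, with $w\le1$, give the second inequality.

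Finally, as $\varepsilon\to0$ we have $\operatorname{Re}q_0\to\infty$ and $q_k\to i\omega/\lambda_k$. Dominated convergence in (2) and (A1) gives Eq. (8). ∎

### 2. Geometries with a prescribed distribution of delays

In this appendix we prove Theorem 2. A dilation by $d$ multiplies $\theta$ by $d^2$, so we take $d=1$. By density, we may assume that $\nu$ has finitely many atoms $\theta_l>0$, with weights $\alpha_l>0$.

It suffices to approximate $\sum_l\alpha_le^{-q\theta_l}$ by $G_q/G_0$ at any finite set of real $q\ge0$. A diagonal argument and the continuity theorem for Laplace transforms [18] then give weak convergence. This implies locally uniform convergence of the characteristic functions, and hence of the filters. We take four limits in turn, fixing each parameter before introducing the next.

**Step 1: delay lines.** Consider parallel lines $0<\xi<1$, with a common potential at $\xi=0$ and grounded at $\xi=1$. On line $l$, let

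$$(g_lu')'=q\,k_lu,\qquad g_l=\alpha_le^{\beta\xi},\qquad k_l=\beta\theta_l\,g_l.$$

Let $J(q)$ be the ratio of the total current leaving at $\xi=1$ to that entering at $\xi=0$. Clearly $J(0)=1$.

The characteristic exponents solve $r^2+\beta r=q\beta\theta_l$. As $\beta\to\infty$, they satisfy $r_+\to q\theta_l$ and $r_-=-\beta-r_+$. For $u(0)=1$, the entering and leaving currents are respectively

$$\alpha_l\frac{r_+e^{r_-}-r_-e^{r_+}}{e^{r_+}-e^{r_-}}\sim\alpha_l\beta,\qquad \alpha_l\frac{r_+-r_-}{e^{r_+}-e^{r_-}}\sim\alpha_l\beta\,e^{-q\theta_l}.$$

Hence $J(q)\to\sum_l\alpha_le^{-q\theta_l}$. We fix $\beta$ large, with all $\beta\theta_l\ge1$.

**Step 2: corrugated tubes.** In a tube, both coefficients equal the cross-sectional area. Choose a smooth positive 1-periodic function $\phi_l$ such that $1/\phi_l$ has mean 1 and $\phi_l$ has mean $\beta\theta_l$. This is possible because the product of the two means can take any value at least 1.

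Put $w_l(\xi)=g_l(\xi)\phi_l(M\xi)$. As $M\to\infty$, we have $1/w_l\to1/g_l$ and $w_l\to k_l$ weakly-* in $L^\infty$. The fundamental matrices of the system $u'=-\iota/w_l$, $\iota'=-qw_lu$ are uniformly Lipschitz. Passing to the limit in its integral form shows that they converge to those of Step 1. So $J(q)$ converges as well.

**Step 3: end chambers.** Attach the lines to two segments $[-b,0]$ and $[1,1+b]$, of a fixed large area $W$. Insulate the end $-b$ and ground the end $1+b$. Inject a unit current at $-b/2$ and record at $1+b/2$.

As $b\to0$, the left segment absorbs a current $O(b)$ and the right segment has impedance $O(b)$. The recorded potential is therefore $(b/2W)[J(q)+o(1)]$. Its ratio to the value at $q=0$ tends to $J(q)$.

**Step 4: squeezing.** Let $\Omega_1$ consist of two coaxial circular cylinders of area $W$ over these segments, joined by disjoint tubes of revolution. The tubes are parallel to the $x_1$ axis and have areas $w_l(x_1)$. The bath is the end face $x_1=1+b$, and $y$ and $x$ are the centers of the cylinders.

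Let $\Omega_\delta$ be the image of $\Omega_1$ under $(x_1,x')\mapsto(x_1,\delta x')$. Pulled back to $\Omega_1$ and divided by $\delta^2$, the form of $\Lambda+q$ is

$$\mathcal E_\delta(u,v)=\int_{\Omega_1}\big(\partial_1u\,\partial_1v+\delta^{-2}\nabla'u\cdot\nabla'v+quv\big).$$

Fix $r_0$ smaller than the radius of the cylinders. By the mean value formula for $\nabla^2u=qu$, the kernel $G_q(x,y)$ equals $1+O(\delta^2)$ times its average over the balls of radius $\delta r_0$ around $x$ and $y$.

These averages pull back to functionals $\ell_x^\delta,\ell_y^\delta$ on $H^1(\Omega_1)$. They differ by at most $C\delta^{1/2}\|\partial_1u\|_2$ from fixed weighted averages $\ell_x,\ell_y$ over disks in the two cross-sections. If $\mathcal E_\delta(u_\delta,\cdot)=\ell_y^\delta$, then

$$\delta^2G_q(x,y)=[1+O(\delta^2)]\,\ell_x^\delta(u_\delta).$$

By Poincaré's inequality, $u_\delta$ is bounded in $H^1$ and $\|\nabla'u_\delta\|_2=O(\delta)$. Every weak limit thus satisfies $\nabla'u=0$, and solves the variational problem restricted to such functions. These functions depend only on $x_1$ in each tube and chamber, and they match at the junctions. The restricted problem is therefore the network of Step 3. Hence $\delta^2G_q(x,y)$ tends to the potential recorded there.

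The distance is now $1+b$. A dilation restores it to 1 without affecting the weak limit, since $b\to0$.

Finally, the mean value formula is exact for $q=0$. It shows that $G_0(x,y)$ is continuous in $\delta$ and tends to infinity as $\delta\to0$. For two constructions, we can therefore choose arbitrarily small squeezing factors that give equal values of $G_0$. ∎

### 3. Arbitrary spectra at resonance

In this appendix we prove parts (b) and (c) of Theorem 3. Put $B^2=(\lambda-D_1)(D_2-\lambda)>0$. The salt coefficients are the roots $\mu$ of

$$(1-t_3)(\lambda'-\mu)(\lambda-\mu)+t_3(D_1-\mu)(D_2-\mu)=0,$$

where $\lambda'=\lambda+O(t_3)$. Hence $\lambda_{1,2}=\lambda\mp B\sqrt{t_3}+O(t_3)$.

Computing the residues from the product in Eq. (5) gives

$$h_3(u)=1-\frac{\Psi_u(\lambda_2)-\Psi_u(\lambda_1)}{\lambda_2-\lambda_1},\qquad \Psi_u(\mu)=\frac{(D_1-\mu)(D_2-\mu)}{\mu}\,e^{-iu/\mu}.$$

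Both $|a_{3k}|$ are thus asymptotic to $B/(2\lambda\sqrt{t_3})$. By (10), $A_0$ tends to its value for the binary salt, which is $B^2/\lambda^2$. This proves (b).

The same formula shows that, locally uniformly in $u$,

$$h_3(u)\to h_*(u)=1+\big(a+iB^2\lambda^{-3}u\big)e^{-iu/\lambda},$$

with a real constant $a$.

Write $\hat\varphi(\omega)=\int e^{-i\omega\theta/\lambda}\varphi(\theta)\,d\theta$. There is a real $\varphi_0\in C_c^\infty(\mathbb R)$ whose transform is uniformly as close as we wish to $\sqrt{S(\omega)}/\omega$ on the band. To obtain it, approximate this function by a smooth even function of compact support, and truncate the inverse transform.

Next take $\chi\in C_c^\infty(\mathbb R)$, nonnegative and equal to 1 near 0. For large $L$, the function

$$\varphi(\theta)=\varphi_0(\theta)+\|\varphi_0\|_\infty\,\chi(\theta/L)$$

is nonnegative. The transform of the added term tends to zero uniformly on the band, since $\omega_1>0$. After normalization, we obtain a compactly supported probability density $\varphi$ for which $\omega^2|\hat\varphi(\omega)|^2/S(\omega)$ is constant on the band, up to an arbitrarily small relative error.

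Let $\nu$ have density $\varphi(\theta-\Theta)$. As $\Theta\to\infty$, uniformly on the band,

$$\int h_*(\omega\theta)\,\nu(d\theta)=iB^2\lambda^{-3}\,\Theta\,\omega\,e^{-i\omega\Theta/\lambda}\,\hat\varphi(\omega)+O(1).$$

We fix $\Theta$ so large that the last term is negligible. We then take $t_3$ so small that $h_3$ is close to $h_*$ on the compact set involved. Theorem 2 provides the geometry, which proves (c). ∎

### 4. Weak neutral sources in the nonlinear model

In this appendix we prove Theorem 4. Let $E=\{w\in\mathbb R^N:\sum z_nw_n=0\}$.

**The affine case.** Suppose that $1/D_n=\gamma+\gamma'z_n$. Then $\gamma>0$, because valences of both signs occur. Dividing (11) by $D_n$ and summing shows that $c_{\rm tot}=\sum c_n$ satisfies

$$\gamma\,\partial_tc_{\rm tot}=\partial_x^2c_{\rm tot}+\gamma\sum_nf_n.$$

The maximum principle, with the barrier $\int_0^1\min(x,y)\,dy\le\frac12$, gives $|c_{\rm tot}-c^0_{\rm tot}|\le\gamma N\delta_0/2$. For small $\delta_0$, the quantity $s(c)$ therefore stays between two positive constants.

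On $E$ we have $\gamma b+\gamma's=0$. Equation (12) then gives $V=(\gamma'/\gamma)\ln[s(c)/s(c^0)]$, which proves (a).

**Reduction of the other case.** The linear forms $b$ and $s$ are now independent on $E$. Indeed, a relation $\gamma b+\gamma's=0$ on $E$ means that $D_n(\gamma+\gamma'z_n)$ is a constant. A nonzero constant is the affine case, and a zero constant forces $\gamma=\gamma'=0$. We can thus choose $v\in E+iE$ with $s(v)=1$ and $b(v)=i$.

Substituting (12) into (11) gives

$$\partial_tc=\partial_x\big(M(c)\partial_xc\big)+f,\qquad (M(c)w)_n=D_nw_n-D_nz_nc_n\frac{b(w)}{s(c)}.$$

The matrix $M(c)$ maps $E$ into $E$. For the scalar product $\sum w_nw'_n/c_n^0$, the matrix $M_0=M(c^0)$ is symmetric, with quadratic form

$$\sum_n\frac{D_nw_n^2}{c_n^0}-\frac{b(w)^2}{s(c^0)}.$$

By Cauchy–Schwarz, this form is nonnegative and vanishes only on multiples of $(z_nc_n^0)\notin E$. So $M_0$ is diagonalizable on $E$, with positive eigenvalues.

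**A linear estimate.** On the quadrant $x\ge0$, $t\le0$, put $\varrho=1+x+\sqrt{|t|}$. With the parabolic distance $|P-P'|=|x-x'|+|t-t'|^{1/2}$, define

$$\|F\|=\sup|F|+\sup_{0<|P-P'|\le\varrho(P)/4}\varrho(P)^{1/2}\,\frac{|F(P)-F(P')|}{|P-P'|^{1/2}},$$

$$\|w\|_X=\|w\|+\|\varrho\,\partial_xw\|+\|\varrho^2\partial_x^2w\|,\qquad\|F\|_Y=\|\varrho F\|+\|\varrho^2\partial_xF\|.$$

For $F$ vanishing when $t\le-2T$, let $\mathcal SF$ be the solution of $\partial_tw-M_0\partial_x^2w=\partial_xF$ that vanishes at $x=0$ and for $t\le-2T$. We claim that

$$\|\mathcal SF\|_X\le C\|F\|_Y,\qquad\text{with $C$ independent of $T$.} \tag{A2}$$

We may treat one eigenvector of $M_0$ at a time, and assume $\|F\|_Y=1$. With the one-dimensional heat kernel $K_u$,

$$\mathcal SF(x,t)=\int_0^\infty\!\!\int_0^\infty\big[K_u'(x-y)+K_u'(x+y)\big]F(y,t-u)\,dy\,du.$$

Since $t\le0$, we have $|F(y,t-u)|\le1/(y+\sqrt u)$. We split the integral into three regions.

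- For $u>x^2$, the bracket has $L^1(dy)$ norm at most $Cx/u$, because $K_u'$ is odd. The contribution is at most $C\int_{x^2}^\infty xu^{-3/2}du\le C$.
- For $u<x^2$ and $y>x/2$, its $L^1$ norm is at most $Cu^{-1/2}$, and $|F|\le2/x$. The contribution is at most $C$.
- For $u<x^2$ and $y<x/2$, the bracket is at most $C/x^2$, and $|F|\le u^{-1/2}$. The contribution is again at most $C$.

Thus $|\mathcal SF|\le C$.

We now use the interior and boundary Schauder estimates for the heat equation [19]. With zero data on the flat boundary, they bound the $C^{2+1/2}$ norm on a smaller cylinder by the supremum of the solution and the $C^{1/2}$ norm of the right-hand side on a larger one. Rescaled to backward cylinders of size comparable to $\varrho$, they give (A2).

**The chirp.** For $t\le0$, define

$$U(x,t)=\operatorname{Re}\int_{1/L}^1\xi^{\,i}\,(-\partial_\xi)\big[e^{\xi^2tM_0-\xi x}\big]v\,d\xi.$$

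It solves $\partial_tU=M_0\partial_x^2U$. For an eigenvalue $\lambda$ of $M_0$, the function $-\partial_\xi e^{\lambda\xi^2t-\xi x}$ is nonnegative, with integral at most 1. Hence $|U|\le C$.

A derivative of parabolic order $p\ge1$ has an integrand bounded by $C\xi^{p-1}e^{-\xi\varrho/C}$, so it is at most $C\varrho^{-p}$. Therefore $\|U\|_X\le C$, uniformly in $L$. For fixed $L$, the function $U$ and its derivatives also decay exponentially in $\varrho$.

Let $\psi$ be smooth, equal to 1 on $[-1,0]$ and to 0 on $(-\infty,-2]$. Put

$$U_T=\psi(t/T)\,U,\qquad F_T=-T^{-1}\psi'(t/T)\int_x^\infty U\,dx'.$$

Then $(\partial_t-M_0\partial_x^2)U_T=\partial_xF_T$. By the exponential decay, we can choose $T$ so that $\|U_T-U\|_X+\|F_T\|_Y\le\delta$.

**The nonlinear solution.** Put $\mathcal N(w)=[M(c^0+w)-M_0]\,\partial_xw$. The norm $\|\cdot\|$ is submultiplicative and $M$ is smooth near $c^0$. For small $w,w'\in X$, it follows that

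$$\|\mathcal N(w)-\mathcal N(w')\|_Y\le C\,(\|w\|_X+\|w'\|_X)\,\|w-w'\|_X.$$

For small $\delta$, the map

$$w\mapsto\delta U_T+\mathcal S\big(\mathcal N(w)-\delta F_T\big)$$

is thus a contraction on a ball of radius $C\delta$, among $E$-valued functions vanishing for $t\le-2T$. Its fixed point solves $\partial_tw=\partial_x(M(c^0+w)\partial_xw)$ and satisfies

$$\|w-\delta U\|_X\le C\delta^2. \tag{A3}$$

Take $\chi(x)$ smooth, zero near $0$ and equal to 1 for $x\ge1$. Set $c=c^0+\chi w$ and $f=\partial_tc-\partial_x(M(c)\partial_xc)$. This source is neutral and supported in $0\le x\le1$, and $|f|+|c-c^0|\le C\delta$.

**The potential.** At $t=0$ we have $U=\operatorname{Re}(gv)$, where

$$g(x)=x^{-i}\int_{x/L}^x\xi^{\,i}e^{-\xi}\,d\xi.$$

For $1\le x\le L$,

$$g=x^{-i}\,\Gamma(1+i)+O(e^{-x}+x/L),\qquad xg'=-ig+O(xe^{-x}+x/L).$$

Since $s(U)=\operatorname{Re}g$ and $b(\partial_xU)=-\operatorname{Im}g'$,

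$$\int_1^Ls(U)\,b(\partial_xU)\,dx=\int_1^L(\operatorname{Re}g)^2\,\frac{dx}x+O(1)=\tfrac12|\Gamma(1+i)|^2\ln L+O(1).$$

We integrate (12) from $0$ to $L$. The layer $[0,1]$ contributes $O(\delta)$. On $[1,L]$, we write $s_0=s(c^0)$ and expand

$$\frac1{s(c)}=\frac1{s_0}-\frac{s(w)}{s_0^2}+O(\delta^2).$$

The first term gives an exact derivative and contributes $O(\delta)$. For the others we use (A3) and $|\partial_xw|\le C\delta/x$. The result is

$$V(L,0)=\frac{|\Gamma(1+i)|^2}{2s_0^2}\,\delta^2\ln L+O(\delta^3\ln L)+O(\delta),$$

uniformly in $L$. For small $\delta_0$, this proves (13). ∎
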